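# Regret Minimization and Navigation in MDPs Using Blackbox Search for a Single Success

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an algorithm that only has to reach a goal once can be turned into one that acts near-optimally. Our black box is a *searcher*. It acts in a Markov decision process (MDP) augmented by a known automaton. Whenever some policy reaches the automaton's goal in $\tau$ expected steps, the searcher must get there once within $F(\tau)$ steps, with probability at least $1/2$.

We convert any searcher into a regret minimizer for countable average-reward MDPs with a known bound $H$ on the bias span. Suppose that the MDP has a RESET action and that the searcher can be resumed from saved states. Then $F(\tau)=C\tau^\gamma$ yields regret $\tilde O(\sqrt H\,C^{1/(2\gamma)}T^{1-1/(2\gamma)})$, and every subexponential $F$ yields sublinear regret. Without RESET the regret is $\tilde O(\sqrt{HCT^\gamma})$, so the threshold for useful search falls from exponential to quadratic time. In the worst case over classes of MDPs, both bounds are optimal in $C$ and $T$ up to logarithmic factors. With RESET, a resumable subexponential searcher also solves incremental autonomous exploration, using logarithmically many runs per discovered state.

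## 1 Introduction

Exploration and reward maximization are usually regarded as the two halves of reinforcement learning (RL). [Gajane *et al.*, 2023] showed that the second half contains the first: an algorithm with regret $T^\alpha$, $\alpha<1$, can be used as a black box to learn to navigate an unknown environment. Their conversion saves *history points* of the learner and later resumes it from a random one. It starts from a strong object, since the black box already knows how to become near-optimal.

This article goes the other way and starts from a very weak object. We only ask that the black box reach a goal once. It need not output a policy, repeat its success, or care about rewards on the way.

There are two obstacles. In a stochastic environment a single success may be luck, and nothing limits the reward lost while searching for it. We overcome both by attaching a small automaton to the environment and placing the goal inside the automaton. How much can then be achieved depends sharply on whether the environment can be reset, because a reset is what makes history points reusable.

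### 1.1 Related Work

Autonomous exploration was introduced by [Lim and Auer, 2012]. Its tabular sample complexity was improved by [Tarbouriech *et al.*, 2020; Cai *et al.*, 2022; Chen *et al.*, 2023]. Regret minimizers serve as subroutines for exploration in [Jin *et al.*, 2020; Wagenmaker *et al.*, 2022; Ridel and Cohen, 2026], as well as in [Gajane *et al.*, 2023], from which we take history points and the random choice among them.

Conversions in our direction, such as [Kearns and Singh, 2002; Agarwal *et al.*, 2020], rely on repeated coverage of the state space and on tabular or linear structure. Go-Explore [Ecoffet *et al.*, 2021] turns discovered trajectories into robust policies and is validated empirically. Our question is an analogue of weak versus strong learning [Schapire, 1990]. The boosting method of [Brukhim *et al.*, 2022] has a different premise: its weak learner is supervised, and its bounds involve a distribution mismatch coefficient.

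Several of our ingredients are classical. Extracting a good strategy by rewinding an adversary that wins many consecutive rounds is the idea behind sequential repetition in cryptography [Damgård and Pfitzmann, 1998]. Products of MDPs with automata appear as reward machines [Toro Icarte *et al.*, 2018]. Our automata resemble cumulative-sum tests [Page, 1954], finite-memory tests [Hellman and Cover, 1970] and the policy elimination rule of [Azar *et al.*, 2013]. Restarting at random times is studied by [Evans and Majumdar, 2011].

### 1.2 Main Contribution

We determine how much regret is guaranteed by the ability to succeed once in augmented MDPs. The table gives the answer for a bias span bounded by a known constant. It holds up to logarithmic factors, in the worst case over classes of MDPs.

| | Regret from search time $C\tau^\gamma$ | Sufficient for sublinear regret | Not sufficient |
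|---|---|---|---|
| With RESET and history points | $C^{1/(2\gamma)}T^{1-1/(2\gamma)}$ | time $e^{o(\tau)}$ | time $O(e^{a\tau})$, for any $a>0$ |
| Without RESET | $\min\{T,\sqrt{CT^\gamma}\}$ | $\gamma<2$ | $\gamma>2$ |

The upper bounds depend on the numbers of states and actions only through the search time. The lower bounds hold for all learners, whether or not they use the black box. To our knowledge, neither rate was known.

We add three further results. With RESET, a resumable subexponential searcher solves the navigation problem of [Gajane *et al.*, 2023], without a state discovery step. For episodic learners with polynomial regret, passing from regret to search and back preserves the exponent of $T$. Finally, automata with a bounded number of states do not suffice.

## 2 Problem Setting

Let $\mathcal M$ be an unknown MDP with a countable state space, finitely many actions and a start state $s_0$. Each transition yields an observed reward in $[0,1]$ that is a function of the transition. Policies may be randomized and history-dependent. Each result below states which of the following assumptions it needs.

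**Assumption 1.** *An action* RESET *leads from every state to $s_0$ with reward $0$.*

**Assumption 2.** *There are a number $\rho$, a known integer $H\ge1$ and a function $h$ with values in $[0,H]$ such that, for all $s$,*
$$\rho+h(s)=\max_a \mathbb E[\,r+h(s')\mid s,a\,].$$

Here $\rho\in[0,1]$ is the optimal average reward. We write $\pi^*$ for a policy that attains the maximum. Assumption 2 holds in finite communicating MDPs whenever $H$ is at least the diameter [Bartlett and Tewari, 2009]. The *regret* of a stretch of $t$ steps is $R_t:=t\rho-\sum_{i\le t}r_i$.

**Definition 1 (Navigation).** *The navigation time $\tau_\pi(s)$ is the expected time that $\pi$ needs to get from $s_0$ to $s$. A policy on $\mathcal K$ plays* RESET *outside $\mathcal K$. The set $\mathcal S_L^\to$ is the smallest set $\mathcal K\ni s_0$ containing every state $s$ for which some policy on $\mathcal K$ has $\tau_\pi(s)\le L$.*

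This is the finite set of incrementally reachable states of [Lim and Auer, 2012], in the form given by [Chen *et al.*, 2023, Lemma 1].

**Definition 2 (Monitor).** *A monitor is a known randomized automaton with countably many memory states, an initial state $w_0$ and a set of goal states. Each memory state is active, waiting or, under Assumption 1, resetting.*

**Definition 3 (Augmented MDP).** *The augmented MDP has states $(s,w)$ and an additional action* RESTART, *which leads to $(s,w_0)$. Any other action is executed in $\mathcal M$ if $w$ is active, is replaced by* RESET *if $w$ is resetting, and leaves $\mathcal M$ untouched if $w$ is waiting. The monitor then updates $w$, using the observed transition and reward if there are any. The radius of the monitor is the supremum over $s$ of the optimal expected time from $(s,w_0)$ to the goal.*

Steps that are executed in $\mathcal M$ are called *real*. Only real steps count towards the horizon $T$.

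**Definition 4 (Searcher).** *Let $F$ be a known function such that $\kappa(\tau):=F(\tau)/\tau\ge1$ is nondecreasing. An $F$-searcher for $\mathcal M$ receives a monitor and an integer $\tau\ge1$, and is started in some state $(s,w_0)$. If the radius is at most $\tau$, it reaches the goal within $F(\tau)$ steps with probability at least $1/2$.*

To *search* a monitor with bound $\tau$ and $\nu$ repetitions is to run fresh copies of the searcher, each for at most $F(\tau)$ steps, until one succeeds or $\nu$ have failed. We call $F$ *subexponential* if $\log F(\tau)=o(\tau)$.

**Definition 5 (History point).** *A history point is a saved copy of the searcher's internal state, its remaining time and the monitor's memory. A searcher is resumable if it can be continued from a history point with fresh randomness.*

The notation $\tilde O$ hides logarithmic factors. Constants may depend on the exponent $\gamma\ge1$.

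## 3 Algorithms and Main Results

We give two meta-algorithms, SEARCH-LEARN for regret minimization and SEARCH-EXPLORE for navigation.

### 3.1 Major Steps of the Algorithms

**Tests.** Fix a horizon $T$ and a confidence $\delta\in(0,1)$. For an accuracy $\epsilon\le1/12$, let
$$\iota:=\ln\frac{8T}{\delta},\qquad \lambda:=\frac{\epsilon}{3H},\qquad b:=\frac{\iota}{\lambda},\qquad N:=H\lceil1/\epsilon\rceil .$$
The *test* with accuracy $\epsilon$, threshold $\theta$ and $k$ blocks is the following monitor, where $n:=kN$.

1. Wait for $n$ steps.
2. Allow an *attempt* consisting of $k$ blocks of $N$ real steps. In the version with RESET, the first step of each block is a forced RESET.
3. After each block, let $t$ be the current length of the attempt. If its total reward is below $\theta t-b$, the attempt fails and the monitor returns to $w_0$.
4. If the attempt survives all $k$ checks, it *passes* and the goal is reached.

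The checks limit the regret of an attempt. The waiting steps limit the number of attempts, because they use up the searcher's time at no cost in $\mathcal M$.

A test is *short* if $k=\lceil3\iota/\epsilon\rceil$. We will use
$$N\le b,\qquad \lambda N\le\tfrac23,\qquad\text{and, for short tests,}\qquad b\le\epsilon n\le4b. \tag{1}$$
Tests are always searched with bound $4n$ and $\nu:=\lceil2\iota\rceil$ repetitions.

> **Algorithm 1: SEARCH-LEARN**
>
> **Input:** $T$, $\delta$, $H$, a searcher and a target accuracy $\epsilon_0\le1/12$.
>
> **Initialization:** $u\leftarrow0$ and $\epsilon\leftarrow1/12$.
>
> 1. **Calibration.** While $\frac34\epsilon\ge\epsilon_0$, do the following. Search the short test with accuracy $\epsilon$ and threshold $u+6\epsilon$. If it is passed, set $u\leftarrow u+3\epsilon$. In either case, set $\epsilon\leftarrow\frac34\epsilon$.
> 2. **Final test,** with accuracy $\epsilon$ and threshold $u-3\epsilon$.
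>    - *With RESET:* search the short test, saving a history point before each block. Then replay the passed attempt (Section 3.2).
>    - *Without RESET:* search the test with $k=\lceil T/N\rceil$ blocks.
>
> Stop after $T$ real steps. If the final search fails earlier, act arbitrarily.

**Ladders.** For navigation, fix $L\ge1$ and $\epsilon\in(0,1]$. Put $\eta:=\epsilon/4$ and $p:=1/((1+\eta)L)$. The *ladder* of height $m\ge2$ for a set $\mathcal K$ is the following monitor. It begins at level $0$ with a forced RESET, and it forces RESET whenever the state is outside $\mathcal K$.

1. The first state outside $\mathcal K$ that is entered becomes the *target* $g$.
2. After every visit to $g$ and the ensuing RESET, an *episode* begins. It is completed by the next visit to $g$.
3. At each real step of an episode, a *drop* occurs independently with probability $p$. It lowers the level by one, unless the level is $0$. After that, the level rises by one if the step has entered $g$.
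4. The goal is level $m$.

Note that RESTART erases both the level and the target.

> **Algorithm 2: SEARCH-EXPLORE**
>
> **Input:** $L$, $\epsilon$, $\delta$ and a searcher.
>
> **Initialization:** $\mathcal K\leftarrow\{s_0\}$.
>
> In round $j=1,2,\dots$:
>
> 1. Put $\delta_j:=\delta/(4j^2)$ and $\nu_j:=\lceil\log_2(1/\delta_j)\rceil$. Take the least $m\ge2$ for which $\tau_j:=\lceil13mL/\epsilon\rceil$ satisfies $(1+\eta)^{m-1}\ge\nu_jF(\tau_j)/\delta_j$.
> 2. Search the ladder of height $m$ for $\mathcal K$ with bound $\tau_j$ and $\nu_j$ repetitions, saving a history point at the start of each episode.
> 3. If the search fails, stop. Otherwise add the target $g$ to $\mathcal K$, together with the policy $\pi_g$ of Section 3.2.

A suitable $m$ exists whenever $F$ is subexponential.

### 3.2 Description of the Output Policies

**Replay.** Repeatedly draw one of the $k$ history points of the passed attempt uniformly at random, and resume the searcher for one block. If it plays RESTART or runs out of time, fill the rest of the block with RESET actions. Every block begins with RESET, so the replayed blocks are independent and identically distributed given the history points.

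**The policy $\pi_g$.** The *final climb* consists of the episodes of the successful run that follow both the last RESTART and the last episode with a drop at level $0$. The policy repeats the following *trial* until it reaches $g$.

1. Draw a history point of the final climb uniformly at random. Resume the searcher and the monitor from it.
2. At each drop, abort with probability $\eta/(1+\eta)$. Also abort if the searcher plays RESTART or runs out of time.
3. After aborting, play RESET.

### 3.3 Performance Guarantees

**Theorem 1 (Regret).** *Let Assumption 2 hold and let an $F$-searcher be given. For a suitable $\epsilon_0$,* SEARCH-LEARN *satisfies the following with probability at least $1-\delta$.*

*(a) Suppose that Assumption 1 holds and the searcher is resumable. For any chosen integer $\tau\ge1$ with $\iota F(\tau)\le T$,*
$$R_T=O\big(T\sqrt{H\iota/\tau}\big).$$
*Hence $R_T=\tilde O(\sqrt H\,C^{1/(2\gamma)}T^{1-1/(2\gamma)})$ if $F(\tau)=C\tau^\gamma$. If $F$ is subexponential and $H,\delta$ are fixed, then $R_T\le o(T)$.*

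*(b) Without* RESET *or history points,*
$$R_T=O\big(\iota\sqrt{H\,F(8T)}\big).$$

**Theorem 2 (Navigation).** *Let Assumption 1 hold and let a resumable searcher with subexponential $F$ be given. With probability at least $1-\delta$,* SEARCH-EXPLORE

*(a) returns a set with $\mathcal S_L^\to\subseteq\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}$,*

*(b) uses at most $\sum_{j\le|\mathcal K|}\nu_jF(\tau_j)$ steps, which is $\tilde O(|\mathcal K|\,C(L/\epsilon^2)^\gamma)$ if $F(\tau)=C\tau^\gamma$,*

*(c) returns policies with $\tau_{\pi_g}(g)\le(1+\epsilon)L$ for all $g\in\mathcal K\setminus\{s_0\}$.*

**Theorem 3 (Limits).** *Let $\gamma\ge1$, $T\ge2$, $1\le C\le T$ and $0<\Delta\le1/4$. In each case below there is a finite class of finite MDPs satisfying Assumption 2 with $H=1$, and one algorithm that is an $F$-searcher for all of them. Every learner, even one that knows the class, has the stated expected regret on some member.*

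*(a) With* RESET *and $F(\tau)=O(C\tau^\gamma)$, the regret is $\Omega(C^{1/(2\gamma)}T^{1-1/(2\gamma)})$.*

*(b) With* RESET *and $F(\tau)=34\tau e^{80\Delta\tau}$, the regret is at least $\Delta T/2$.*

*(c) With* RESET *and $F(\tau)=2e^{20\Delta m}\tau$, where the searcher's guarantee is restricted to monitors with at most $m$ memory states, the regret is at least $\Delta T/2$.*

*(d) Without* RESET *and with $F(\tau)=O(C\tau^\gamma)$, the regret is $\Omega(\min\{T,\sqrt{CT^\gamma}\})$ for $\gamma<2$, $\Omega(T/\sqrt{\log T})$ for $\gamma=2$, and $\Omega(T)$ for $\gamma>2$.*

### 3.4 Relation to Existing Work

Searchers are easy to come by. If the goal is made absorbing and rewarded, any learner that is guaranteed to collect some reward is a searcher. This includes a learner that attains only a small fraction of the optimum. Given $K$ candidate models, one of them correct, trying each in turn is a searcher with $F(\tau)=17K\tau$ (Section 5).

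For $\gamma=1$, both parts of Theorem 1 give $\tilde O(\sqrt{HCT})$. This has the shape of the tabular lower bound of [Jaksch *et al.*, 2010], with $C$ in place of the number of state-action pairs. We do not claim better tabular rates than those of specialized algorithms.

The algorithm of [Gajane *et al.*, 2023] samples all $A$ actions to find candidate states, and may run its black box $\tilde O(|\mathcal K|^2AL)$ times. SEARCH-EXPLORE needs $\tilde O(|\mathcal K|)$ runs, because the searcher proposes the target itself. Our black box has a much weaker guarantee than theirs, but must provide it in a larger MDP. Theorem 3(c) shows that, for regret minimization, some enlargement is unavoidable.

The enlargement is mild for tests. With binary rewards, a test has $O(n^2)$ memory states. Moreover, Theorem 1(a) uses the searcher's guarantee only for short tests with $\theta\le\rho-3\epsilon$. Episodic regret minimizers for the original MDP already have this ability.

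**Proposition 1.** *Let Assumptions 1 and 2 hold, and consider a short test with $\theta\le\rho-3\epsilon$. Suppose that a learner plays* RESET *at steps $1,H+1,2H+1,\dots$ and, for some $T_0\ge2n$, has $R_{T_0}\le\epsilon T_0$ with probability at least $3/4$. When shown only the real steps, it passes the test within $10T_0$ steps with probability at least $1/2$.*

Suppose that such a learner has regret $Bt^\alpha$ for every given horizon $t$, where $1/2\le\alpha<1$. It is then a searcher for these tests with $\gamma=1/(2-2\alpha)$ and $C=O(1+(B^2/H)^\gamma)$. Theorem 1(a) returns regret $\tilde O((B+\sqrt H)T^\alpha)$. So the correspondence between $\alpha$ and $\gamma$ holds in both directions.

## 4 Analysis

We first show that a test can be passed if its threshold is low enough, that it is rarely passed if the threshold is too high, and that searching it is cheap. We then show that the history points of a passed attempt are good on average. These facts give Theorem 1. The analogous facts for ladders give Theorem 2.

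We repeatedly use Ville's inequality: a nonnegative supermartingale $(W_t)$ satisfies $\mathbb P[\exists t:W_t\ge x]\le W_0/x$.

### 4.1 Deviations of the Regret

**Lemma 1.** *Let Assumption 2 hold, and start in any state.*

*(a) Under any policy, $\mathbb E[e^{-\lambda R_t}]\le e^{\epsilon/3+\lambda\epsilon t}$ and $\mathbb P[\exists t:R_t\le-\epsilon t-b]\le2e^{-\iota}$.*

*(b) Under $\pi^*$, with or without a forced* RESET *at steps $1,N+1,2N+1,\dots$, we have $\mathbb P[\exists t:R_t\ge3\epsilon t+b]\le1/2$.*

*Proof.* Consider a step from $s$ to $s'$ and put $y:=r-\rho\in[-1,1]$. Since $e^{\lambda y}\le1+\lambda y+\lambda^2$,
$$e^{\lambda y}\big(1+\lambda h(s')\big)\le1+\lambda\big(y+h(s')\big)+3\lambda^2H .$$
By Assumption 2, the right side has conditional expectation at most
$$1+\lambda h(s)+\lambda\epsilon\le\big(1+\lambda h(s)\big)e^{\lambda\epsilon}.$$
Let $X_t$ be the state after $t$ steps. It follows that $e^{-\lambda(R_t+\epsilon t)}(1+\lambda h(X_t))$ is a supermartingale. Its initial value is at most $1+\lambda H\le e^{\epsilon/3}$, and its second factor is at least $1$. As $\lambda b=\iota$, this proves (a).

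Under $\pi^*$ the maximum in Assumption 2 is attained. The same calculation therefore applies with $-y$ and $H-h$. So
$$W_t:=e^{\lambda(R_t-\epsilon t)}\big(1+\lambda(H-h(X_t))\big)$$
satisfies the supermartingale inequality at unforced steps. A forced step multiplies $W_t$ by at most $e^\lambda(1+\lambda H)\le e^{2\lambda H}$.

The number $f_t$ of forced steps up to time $t$ is at most $1+\epsilon t/H$. Hence $W_te^{-2\lambda Hf_t}$ is a supermartingale that dominates $e^{\lambda(R_t-3\epsilon t-2H)}$. The probability in (b) is thus at most $e^{\epsilon/3+2\epsilon/3-\iota}\le1/2$. □

### 4.2 Outcome and Cost of Searching a Test

**Lemma 2.** *Let Assumption 2 hold.*

*(a) If $\theta\le\rho-3\epsilon$, the search fails with probability at most $e^{-\iota}$.*

*(b) If the test is short and $\theta\ge\rho+3\epsilon$, each attempt passes with conditional probability at most $2e^{-\iota}$.*

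*(c) A search contains at most $4\nu\kappa(4n)$ attempts. An attempt with $t$ real steps, complete or not, has regret at most $(\rho-\theta)^+t+2b$.*

*Proof.* (a) A failed check implies $R_t>3\epsilon t+b$. By Lemma 1(b), an attempt by $\pi^*$ passes with probability at least $1/2$ from any state. An attempt and its waiting period take at most $2n$ steps, so the radius is at most $4n$. All $\nu$ runs fail with probability at most $2^{-\nu}\le e^{-\iota}$.

(b) By (1), passing implies $R_n\le-3\epsilon n+b\le-\epsilon n-b$. Apply Lemma 1(a).

(c) Every attempt is preceded by $n$ waiting steps, so a run contains at most $F(4n)/n=4\kappa(4n)$ attempts. Up to its last successful check, an attempt has regret at most $(\rho-\theta)^+t+b$. At most $N\le b$ further steps follow. □

Part (c) holds whatever the searcher does. In particular, it covers tests that cannot be passed, on which the searcher has no guarantee.

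### 4.3 Quality of the History Points of a Passed Attempt

For the $i$-th history point of an attempt, let $\mu_i$ be the expectation of $\lambda R_N$ over one block replayed from that point.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and consider a short test with $\theta\ge\rho-15\epsilon$.*

*(a) For each attempt, the conditional probability that it passes and $\frac1k\sum_i\mu_i>54\epsilon$ is at most $e^{-\iota}$.*

*(b) If $\frac1k\sum_i\mu_i\le54\epsilon$, then replay up to the horizon has regret at most $666\epsilon T+2b$ with probability at least $1-e^{-\iota}$.*

*Proof.* Let $x:=\lambda R_N$ for a block played by any policy. Then $|x|\le2/3$ by (1). Lemma 1(a) gives $\mathbb E[e^{-x}]\le e^\epsilon\le1+2\epsilon$. Since $e^{-x}\ge1-x+x^2/3$ for $x\le1$, we obtain
$$\mathbb E[x^2]\le3\big(\mathbb E[x]+2\epsilon\big).$$
Combining this with $e^z\le1+z+z^2$ for $|z|\le1$ yields
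$$\mathbb E[e^{-x/4}]\le e^{(6\epsilon-\mathbb E[x])/16},\qquad \mathbb E[e^{x}]\le e^{4\mathbb E[x]+6\epsilon}. \tag{2}$$

(a) Let $x_i$ be $\lambda$ times the regret of block $i$ of the attempt. Given the past, this block has the same law as a replayed one until it is interrupted. Consider the product
$$\prod_{i\le k}\exp\Big(-\frac{x_i}4+\frac{\mu_i-6\epsilon}{16}\Big),$$
where a factor is $0$ if its block is not completed. By (2), its expectation is at most $1$. So, except with probability $e^{-\iota}$, a passed attempt satisfies
$$\sum_i\mu_i\le4\sum_ix_i+6\epsilon k+16\iota .$$
By (1), passing also gives $\sum_ix_i\le\lambda(15\epsilon n+b)\le16\lambda\epsilon n\le\frac{32}3\epsilon k$. As $\iota\le\epsilon k/3$, we get $\sum_i\mu_i\le54\epsilon k$.

(b) Replay consists of $J\le T/N$ complete independent blocks and fewer than $N$ further steps. By (2), each complete block has $\mathbb E[e^x]\le e^{222\epsilon}$. By Markov's inequality, with probability at least $1-e^{-\iota}$ the regret is at most
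$$\frac{222\epsilon J+\iota}{\lambda}+N\le666\epsilon T+2b.\qquad\square$$

### 4.4 Proof of Theorem 1

Take $\epsilon_0:=\sqrt{48H\iota/\tau}$ in part (a) and $\epsilon_0:=3\iota\sqrt{H\kappa(8T)/T}$ in part (b). If this exceeds $1/12$, the claim holds for any behavior because $R_T\le T$. Otherwise the final accuracy lies in $[\epsilon_0,\frac43\epsilon_0)$.

**Error probability.** In both parts $\epsilon_0\ge T^{-1/2}$, so there are at most $T$ searches. At most $T$ attempts contain a real step. Apply Lemma 2(a) to every search and Lemma 2(b) to every calibration attempt. In part (a), also apply Lemma 3 to the attempts of the final search and to the replay. Each lemma is applied whenever its condition holds. The total error probability is at most $(3T+1)e^{-\iota}\le\delta$. Assume that no error occurs.

**Calibration.** We claim that $\rho\in[u,u+12\epsilon]$ throughout. This holds initially. A pass at threshold $u+6\epsilon$ implies $\rho>u+3\epsilon$, and a failed search implies $\rho<u+9\epsilon$. In both cases the remaining interval has length $12\cdot\frac34\epsilon$ and starts at the updated $u$.

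Consequently every test has $\rho-\theta\le15\epsilon$, and the final test has $\rho-\theta\ge3\epsilon$. In particular, the final search does not fail.

**Regret of short tests.** By Lemma 2(c) and (1), an attempt at a short test has regret at most $15\epsilon n+2b\le62b$. The values of $b$ in successive searches grow by the factor $4/3$, so they sum to at most $12H\iota/\epsilon_0$. Every short test has $4n\le48H\iota/\epsilon_0^2$. The total regret of all short tests is therefore
$$O\Big(\frac{H\iota^2}{\epsilon_0}\,\kappa(\bar\tau)\Big)\qquad\text{for any integer }\bar\tau\ge48H\iota/\epsilon_0^2. \tag{3}$$

**Part (a).** Take $\bar\tau=\tau$. Since $H\iota/\epsilon_0=\epsilon_0\tau/48$, the bound (3) is $O(\epsilon_0\iota F(\tau))=O(\epsilon_0T)$. By Lemma 3, replay adds $O(\epsilon_0T)$. This proves the main bound.

For $F(\tau)=C\tau^\gamma$, choose $\tau=\lfloor(T/(C\iota))^{1/\gamma}\rfloor$. The claim is trivial if this is $0$. If $F$ is subexponential, then for every constant $a$ the choice $\tau=\lceil a\iota\rceil$ is admissible for large $T$. It gives $R_T=O(T\sqrt{H/a})$, so the largest admissible $\tau$ gives $o(T)$.

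**Part (b).** Take $\bar\tau=8T$, which is allowed because $\iota\ge2$. The final test has $T\le n\le2T$. Its search does not fail, and passing takes at least $T$ real steps, so the search lasts until the horizon. By Lemma 2(c), its regret is at most $20\epsilon_0T+8\nu b\,\kappa(8T)$. Together with (3),
$$R_T=O\Big(\epsilon_0T+\frac{H\iota^2}{\epsilon_0}\kappa(8T)\Big)=O\big(\iota\sqrt{HF(8T)}\big).\qquad\square$$

### 4.5 Radius of the Ladder and Navigation Time of the Output Policy

**Lemma 4.** *If some $g\notin\mathcal K$ has a policy $\pi$ on $\mathcal K$ with $\tau_\pi(g)\le L$, then the ladder of height $m$ has radius at most $13mL/\epsilon$.*

*Proof.* Follow $\pi$, inserting RESTART whenever a state other than $g$ becomes the target. Then $g$ becomes the target within $1+2L\le3L$ expected steps.

From then on, run $\pi$ afresh in each episode. An episode and the RESET before it take at most $2L$ expected steps. Let $D_i$ be the number of drops in episode $i$. Then
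$$\mathbb E[1-D_i]\ge1-pL=\frac{\eta}{1+\eta}\ge\frac\epsilon5 .$$
After each episode, the level is at least the sum of the terms $1-D_i$ so far, and it never exceeds $m$. By Wald's identity, the expected number of episodes until level $m$ is at most $5m/\epsilon$. The expected time is thus at most $3L+10mL/\epsilon\le13mL/\epsilon$. □

**Lemma 5.** *The conditional probability that round $j$ succeeds and returns a policy with $\tau_{\pi_g}(g)>(1+\epsilon)L$ is at most $\delta_j$.*

*Proof.* Number all episodes of the round consecutively. Put $Y_i:=(1+\eta)^{-D_i}$ if episode $i$ is completed and $Y_i:=0$ otherwise. Let $\phi_i$ be the conditional expectation of $Y_i$ at the start of the episode.

A trial survives each drop with probability $1/(1+\eta)$. So $\phi_i$ is exactly the probability that a trial from history point $i$ reaches the target without aborting. Here we count an abort at the very step that enters $g$ as a failure, which can only overestimate the navigation time.

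For each starting index $a$, the products $\prod_{i=a}^{a'}Y_i/\phi_i$, with $0/0:=0$, form a nonnegative supermartingale in $a'$. There are at most $\nu_jF(\tau_j)$ starting indices. By the choice of $m$, with probability at least $1-\delta_j$ all these products stay below $(1+\eta)^{m-1}$. Assume this event.

Let $I$ be the final climb. It starts at level $0$ or $1$, ends at level $m$, and contains no drop at level $0$. So $\sum_{i\in I}(1-D_i)\ge m-1$, and
$$(1+\eta)^{m-1}>\prod_{i\in I}\frac{Y_i}{\phi_i}\ge\frac{(1+\eta)^{m-1}}{\prod_{i\in I}(1+\eta)\phi_i}.$$
By the inequality of arithmetic and geometric means, the average $\phi$ of the $\phi_i$ over $I$ is at least $1/(1+\eta)$. This average is the success probability of a trial.

Each step of a trial causes an abort through a drop with probability $q:=p\eta/(1+\eta)$. Hence $q$ times the expected length of a trial is at most $1-\phi$. A failed trial costs one additional RESET. Since trials are independent, Wald's identity gives
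$$\tau_{\pi_g}(g)\le\frac{1-\phi}{\phi}\Big(\frac1q+1\Big)\le(1+\eta)^2L+\eta\le(1+\epsilon)L.\qquad\square$$

### 4.6 Proof of Theorem 2

If the premise of Lemma 4 holds in round $j$, the search fails with probability at most $\delta_j$. Together with Lemma 5, the total error probability is at most $\sum_j2\delta_j\le\delta$. Assume that no error occurs.

Claim (c) follows from Lemma 5. Each $\pi_g$ is a policy on the current set $\mathcal K$, so by induction $\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}$. This set is finite, so the algorithm stops. At that point the premise of Lemma 4 is false, and Definition 1 gives $\mathcal K\supseteq\mathcal S_L^\to$. This proves (a).

There are $|\mathcal K|$ rounds, and round $j$ takes at most $\nu_jF(\tau_j)$ steps. For $F(\tau)=C\tau^\gamma$, the height in round $j$ is $O(\epsilon^{-1}\log(2CLj/(\epsilon\delta)))$. Hence $\tau_j=\tilde O(L/\epsilon^2)$, which proves (b). □

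### 4.7 Proof of Proposition 1

The block length is a multiple of $H$, and attempts end at block boundaries. So the forced resets coincide with resets of the learner, which experiences an ordinary run in $\mathcal M$.

Put $f:=\lceil2\epsilon T_0/b\rceil+1$. Consider the first attempt that passes, is the $f$-th attempt, or ends after real time $T_0-n$. Let $\sigma\le T_0$ be the real time at which it ends. For the analysis, let the learner continue until time $T_0$. Apply Lemma 1(a) from time $\sigma$, noting that $2e^{-\iota}\le1/4$. With probability at least $1/2$,
$$R_\sigma\le\epsilon T_0+\epsilon(T_0-\sigma)+b .$$

Suppose that, on this event, all $f'\ge1$ attempts up to time $\sigma$ have failed. Then $R_\sigma>3\epsilon\sigma+f'b$, and hence
$$4\epsilon\sigma+(f'-1)b<2\epsilon T_0 .$$
This excludes both $f'=f$ and $\sigma>T_0-n\ge T_0/2$, a contradiction. So the test is passed. By (1), this takes at most $T_0+fn\le10T_0$ steps. □

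## 5 Hard Instances

This section proves Theorem 3. To *try* a model is to follow, for $16\tau$ steps, a policy that maximizes the probability of reaching the goal within that time in the model, and then to play RESTART. A try takes at most $17\tau$ steps. If the radius is at most $\tau$, Markov's inequality shows that trying the true model succeeds with probability at least $15/16$, from any state of $\mathcal M$.

In the *null model*, all actions other than RESET have Bernoulli$(1/2)$ rewards. For $\Delta\le1/4$ we have $\mathrm{KL}(\frac12\,\|\,\frac12\pm\Delta)\le4\Delta^2$. Suppose that, under every policy, the trajectory laws in the null and true models have divergence at most $1/128$. By Pinsker's inequality, probabilities then differ by at most $1/16$. Using this twice,
$$\text{trying the null model succeeds with probability at least }13/16. \tag{4}$$

### 5.1 Instances with RESET

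There are two states $s_0,s_1$ and $K\ge4$ actions besides RESET. From either state, action $a$ leads to $s_1$ with reward $1$ with probability $p_a$, and otherwise to $s_0$ with reward $0$. One unknown action has $p_a=\frac12+\Delta$, and all others have $p_a=\frac12$. Assumption 2 holds with $h=0$.

We recall the standard argument of [Auer *et al.*, 2002]. Let $N_a$ count the plays of $a$. Let $\mathbb E_a$ refer to the model in which $a$ is best, and $\mathbb E_0$ to the null model. Pinsker's inequality gives
$$\mathbb E_a[N_a]\le\mathbb E_0[N_a]+T\sqrt{2\Delta^2\,\mathbb E_0[N_a]}.$$
If $K\ge32\Delta^2T$, the average of the right side over $a$ is at most $T/2$. The expected regret is then at least $\Delta T/2$ for some $a$. It remains to construct the searchers.

**Part (a).** Take $\Delta=\frac14(C/T)^{1/(2\gamma)}$ and
$$K=\lceil64\Delta^2T\rceil=\big\lceil4C(4\Delta)^{-2(\gamma-1)}\big\rceil .$$
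If $\tau\Delta^2\le2^{-13}$, the divergence over $16\tau$ steps is at most $1/128$, and by (4) it suffices to try the null model. Otherwise $K=O(C\tau^{\gamma-1})$, and the searcher tries all $K$ models. In both cases it needs $O(C\tau^\gamma)$ steps.

**Part (b).** Take any $K\ge\max\{4,32\Delta^2T\}$. Each transition probability of the true model is between $1-2\Delta$ and $1+2\Delta$ times its null value. Moreover, $\frac{1+2\Delta}{1-2\Delta}\le e^{5\Delta}$. So trying the null model succeeds with probability at least $\frac{15}{16}e^{-80\Delta\tau}$. Repeating this $\lceil e^{80\Delta\tau}\rceil$ times succeeds with probability at least $1/2$.

**Part (c).** Take $K$ as in (b). The augmented MDP has at most $2m$ states, so optimal policies can be taken to be stationary.

The expected hitting time of a finite Markov chain is a ratio of two polynomials in the transition probabilities. Their coefficients are nonnegative, and each monomial has at most one factor from each row [Freidlin and Wentzell, 2012, Chapter 6, §3]. The hitting times of a stationary policy in the true and null models therefore differ by a factor of at most
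$$\Big(\frac{1+2\Delta}{1-2\Delta}\Big)^{2m}\le e^{10\Delta m}.$$
Using this twice, the policy with the smallest hitting time in the null model has true hitting time at most $e^{20\Delta m}\tau$. The searcher follows this policy, and Markov's inequality completes the proof.

### 5.2 Instances without RESET

For part (d), we build an environment in which nothing can be learned in time, but in which a searcher can advance to a stretch where there is nothing to learn.

**The MDPs.** The state consists of a position in $\{1,\dots,T+1\}$ and the last reward. The position starts at $1$ and increases at each step until it reaches $T+1$. There are two actions.

At a *clean* position, both actions have Bernoulli$(1/2)$ rewards. At a *noisy* position, one of them has mean $\frac12-\Delta$ instead. The class consists of all choices of the worse action at each noisy position. Assumption 2 holds with $\rho=1/2$ and $h=0$.

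For the integers $j\ge0$ with $2^j\le T$, put $d_j:=\lceil C2^{j(\gamma-1)}\rceil$. Further put
$$\Sigma:=\sum_j2^{j(2-\gamma)},\quad G:=\min\Big\{\Big\lfloor\frac T2\Big\rfloor,\Big\lceil\frac{CT}{2\Sigma}\Big\rceil\Big\},\quad \ell:=\Big\lfloor\frac T{2G}\Big\rfloor,\quad\Delta:=\frac1{32\sqrt\ell}.$$
The positions are divided into $G$ consecutive *cells*. Each cell has $\ell$ noisy positions followed by a clean stretch. For $i<G$, the stretch of cell $i$ has length $\sum_{j:\,d_j\mid i}2^j$. The last stretch contains all remaining positions, and we regard it as infinitely long.

The finite stretches have total length at most $(G-1)\Sigma/C\le T/2$. Since $G\ell\le T/2$, all noisy positions are among the first $T$.

**Regret.** Choose the worse actions independently and uniformly. Each noisy position is visited once, so every learner has expected regret
$$\frac{G\ell\Delta}2=\frac{G\sqrt\ell}{64}\ge\frac{\sqrt{GT}}{128}.$$
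The sum $\Sigma$ is $O(T^{2-\gamma})$ for $\gamma<2$, $O(\log T)$ for $\gamma=2$, and $O(1)$ for $\gamma>2$. This gives the three stated bounds.

**The searcher.** The searcher repeatedly tries the null model with an enlarged objective. A try that starts in cell $i$ aims to reach either the goal or the first position of cell $i+2$, and it stops as soon as it does. Such a try uses at most $2\ell$ noisy positions, so its divergence is at most $8\ell\Delta^2=1/128$. As in (4), it meets the enlarged objective with probability at least $13/16$.

Let $i_0$ be the initial cell. If $i_0=G$, the objective can only be met by reaching the goal, and we are done. Otherwise, let $i^*$ be the first cell after $i_0$ whose clean stretch has length at least $16\tau$.

Consider the first try that starts in a cell numbered at least $i^*-1$. It starts either in cell $i^*-1$ or at the first position of cell $i^*$. It cannot get past cell $i^*$ in $16\tau$ steps, so it reaches the goal with probability at least $13/16$.

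Every earlier try reaches the goal or a later cell with probability at least $13/16$. The expected number of earlier tries is thus at most $\frac{16}{13}(i^*-i_0)$. With probability at least $3/4$, there are at most $5(i^*-i_0)$ of them. Hence $5(i^*-i_0)+1$ tries succeed with probability at least $1-\frac14-\frac3{16}>\frac12$.

It remains to bound $i^*-i_0$. Take $j$ with $16\tau\le2^j<32\tau$. If $2^j\le T$, then $i^*-i_0\le d_j$. Otherwise $T<32\tau$, and the last term of $\Sigma$ shows that $\Sigma\ge T^{2-\gamma}/2$. This gives $i^*-i_0\le G\le\lceil CT^{\gamma-1}\rceil$. In both cases $i^*-i_0=O(C\tau^{\gamma-1})$, so the searcher needs $O(C\tau^\gamma)$ steps. □

## 6 Concluding Remarks

We showed that, under a known bound on the bias span, the ability to succeed once in augmented MDPs can be converted into low regret. With RESET, a success of a resumable searcher can be replayed from its history points, and any subexponential search time suffices. Without RESET, the searcher has to produce every step itself, and the threshold is at quadratic search time.

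Three questions remain open. Our conversions use $F$ and $H$, and we do not know the price of adapting to them. Our lower bounds do not address the dependence on $H$. Finally, the instances of Section 5.2 rely on transient states, so the threshold may be higher in communicating MDPs of small diameter.
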